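\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newcommand{\av}[1]{\left\langle #1\right\rangle}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\vi}{\mathbf i}
\newcommand{\vj}{\mathbf j}
\newcommand{\vl}{\mathbf l}

\title{A short proof of the incompleteness of the moments\\ as probes of the lognormal distribution}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Carron (2011) computed the Fisher information in each moment of a lognormal variable. He found that, as the variance $\sigma_\delta^2$ of the relative fluctuations grows, the fraction of the information held by all the moments together decays like $\sigma_\delta^{-2}\ln(1+\sigma_\delta^2)$ for a parameter that only rescales the variable, and like $4\sigma_\delta^{-8}\ln(1+\sigma_\delta^2)$ for a parameter that changes the variance at fixed mean. We give a short elementary proof of these results. The decay laws need neither the Stieltjes--Wigert polynomials nor any $q$-series identity: the normalised powers of the variable become orthogonal at large variance, so that their contributions simply add. The exact coefficients, at any variance, follow from a single substitution. The first argument applies unchanged to finitely many correlated cells. For two cells at fixed correlation, and a parameter entering only that correlation, it gives the known large-variance efficiency of the two-point function without determinants, and shows that the entire hierarchy does no better to leading order.
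\end{abstract}

\section{Introduction}

The cosmological matter density field is usually described by its correlation functions, and the constraining power of such statistics is usually measured by their Fisher information \citep{TTH97}. As long as the field is Gaussian, the first two orders contain everything. Once the fluctuations are large, a common model is the lognormal field \citep{CJ91}. This model is in line with simulations, in which the spectrum of the logarithm of the density is more informative than that of the density \citep{NSS09}.

The lognormal distribution is not determined by its moments \citep{Stieltjes94,Heyde63}, and \citet{CJ91} pointed out that this limits what correlation functions can say about the field. \citet[hereafter C11]{C11} made the limitation quantitative. The main result of that paper is an exact formula for the independent information in each moment of one lognormal variable, together with the rates at which the efficiency of the full series of moments falls to zero. The derivation goes through a $q$-series identity for the orthonormal polynomials of the distribution; see also \citet[chapter 6]{Thesis}. Later, \citet{CN12} constructed other fields with the same hierarchy as the lognormal field. \citet{CS15} found the information in a larger hierarchy that includes negative powers, and showed that it too tends to zero.

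Our purpose is to prove the main result of C11 as simply as possible. The paper has two parts.

The first part treats one variable and contains the whole proof. The main observation is that the decay laws do not require an exact solution. The matrix of inner products of the normalised powers tends to the identity at large variance, uniformly in its size, so there is nothing to orthogonalise or to invert. We obtain the exact coefficients separately, in a few lines, by substituting normalised powers into a product that already appears in C11.

The second part carries the observation over to several variables, where it gives the two-point law of C11 and extends it to all orders. We end with a summary. The appendix proves a supplementary bound for arbitrary parameters, on which nothing else depends.

\section{One variable}

Let $X$ be lognormal, with a density $p(x,\alpha)$ whose mean and variance depend smoothly on a parameter $\alpha$. Brackets denote averages at a fixed value of $\alpha$. We write $m_k=\av{x^k}$ for the moments, $s=\partial_\alpha\ln p$ for the score, and $F=\av{s^2}$ for the Fisher information. The Gaussian decay in $\ln x$ allows differentiation under the integral sign, so that
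\begin{equation}\label{score}
\av{s\,x^k}=\partial_\alpha m_k,\qquad\text{and in particular}\qquad\av{s}=0 .
\end{equation}

\subsection{Fisher information and polynomial statistics}

We use the definitions of C11, which follow \citet{Jarrett84}. Let $P_n$ be the polynomial of degree $n$, with positive leading coefficient and $\av{P_n^2}=1$, that is orthogonal to all polynomials of lower degree. The $n$th \emph{information coefficient} is $s_n=\av{sP_n}$, and the information in the first $N$ moments is
\begin{equation}\label{max}
f_N=\sum_{n=1}^N s_n^2=\max_{g\ne0,\ \deg g\le N}\ \frac{\av{s\,g}^2}{\av{g^2}} .
\end{equation}
The second equality is the Cauchy--Schwarz inequality for $g=\sum_n c_nP_n$, since $s_0=0$. It says that $f_N$ is the best squared signal-to-noise ratio of a polynomial statistic, and it shows that $f_N\le F$. The \emph{efficiency} of the full series of moments is $\epsilon=f_\infty/F$, where $f_\infty=\lim_N f_N$.

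\subsection{Basic properties and statement of the result}

Let $X$ have mean $\mu$ and variance $\mu^2\sigma_\delta^2>0$, and put
\[
v=\ln(1+\sigma_\delta^2),\qquad q=e^{-v}=\frac1{1+\sigma_\delta^2},\qquad
A=\partial_\alpha\ln\mu,\qquad B=\tfrac12\,\partial_\alpha v .
\]
As in C11, the label $\mu$ refers to the case $(A,B)=(1,0)$, and the label $\sigma$ to the case $(A,B)=(0,1)$.

The variable $\ln X$ is Gaussian, with mean $\ln\mu-v/2$ and variance $v$. The usual formula for the information of a Gaussian gives $F=(A-B)^2/v+2B^2/v^2$, so
\begin{equation}\label{F}
F^\mu=\frac1v,\qquad F^\sigma=\frac1v+\frac2{v^2}.
\end{equation}
The moments are $m_k=\mu^k e^{vk(k-1)/2}$. Together with \eqref{score}, this shows that the functions $e_k=x^k/m_k$ satisfy
\begin{equation}\label{gram}
\av{e_je_k}=q^{-jk},\qquad \av{s\,e_k}=\partial_\alpha\ln m_k=Ak+Bk(k-1).
\end{equation}
We need nothing else about the distribution. The symbol $\sim$ means that the ratio of the two sides tends to one.

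\begin{theorem}[C11]\label{main}
\begin{enumerate}
\item[(i)] For every $\sigma_\delta>0$ and $n\ge1$, we have $s_n=As_n^\mu+Bs_n^\sigma$, where
\begin{equation}\label{coeff}
s_n^\mu=(-1)^{n-1}\left[\frac{q^n}{1-q^n}\prod_{k=1}^{n-1}(1-q^k)\right]^{1/2},\qquad
s_n^\sigma=-2s_n^\mu\sum_{k=1}^{n-1}\frac{q^k}{1-q^k}.
\end{equation}
\item[(ii)] As $\sigma_\delta\to0$, both $\epsilon_\mu$ and $\epsilon_\sigma$ tend to $1$.
\item[(iii)] As $\sigma_\delta\to\infty$,
\begin{equation}\label{decay}
\epsilon_\mu\sim\frac{\ln(1+\sigma_\delta^2)}{\sigma_\delta^2},\qquad
\epsilon_\sigma\sim\frac{4\ln(1+\sigma_\delta^2)}{\sigma_\delta^8}.
\end{equation}
\end{enumerate}
\end{theorem}

The proof occupies the next two subsections, which are independent of each other.

\subsection{The coefficients at any variance}\label{exact}

\begin{proof}[Proof of (i)]
Fix $n\ge1$. Expand the following product, and replace each $t^j$ by $e_j$:
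\[
\omega(t)=\prod_{k=0}^{n-1}(t-q^{-k})=\sum_{j=0}^n w_jt^j,\qquad g=\sum_{j=0}^n w_je_j .
\]
By \eqref{gram} and linearity,
\[
\av{g\,e_k}=\omega(q^{-k}),\qquad \av{s\,g}=A\omega'(1)+B\omega''(1).
\]
So $g$ is orthogonal to $e_0,\dots,e_{n-1}$. As $w_n=1$, it is a positive multiple of $P_n$, and $\av{g^2}=\av{g\,e_n}=\omega(q^{-n})$. Hence
\begin{equation}\label{sn}
s_n=\frac{A\omega'(1)+B\omega''(1)}{\sqrt{\omega(q^{-n})}} .
\end{equation}
This is \eqref{coeff}, because the product form of $\omega$ gives
\begin{gather*}
\omega(q^{-n})=q^{-n^2}\prod_{k=1}^{n}(1-q^k),\qquad
\omega'(1)=(-1)^{n-1}q^{-n(n-1)/2}\prod_{k=1}^{n-1}(1-q^k),\\
\omega''(1)=2\omega'(1)\sum_{k=1}^{n-1}\frac1{1-q^{-k}} .\qedhere
\end{gather*}
\end{proof}

\begin{proof}[Proof of (ii)]
Keeping one term of the series in each case, we get
\[
1\ge\epsilon_\mu\ge\frac{(s_1^\mu)^2}{F^\mu}=q\,\frac{v}{1-q},\qquad
1\ge\epsilon_\sigma\ge\frac{(s_2^\sigma)^2}{F^\sigma}=\frac{4q^4}{(1+q)(2+v)}\left(\frac{v}{1-q}\right)^2 .
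\]
Both lower bounds tend to $1$ as $v\to0$.
\end{proof}

\subsection{Incompleteness at large variance}\label{large}

\begin{proof}[Proof of (iii)]
Normalise the powers to unit mean square, $u_k=q^{k^2/2}e_k$. By \eqref{gram},
\begin{equation}\label{toeplitz}
\av{u_ju_k}=q^{(j-k)^2/2}.
\end{equation}
In any row of this matrix, the off-diagonal entries add up to at most
\[
\theta=\sum_{l\in\mathbb Z\setminus\{0\}}q^{l^2/2}\le\frac{2\sqrt q}{1-\sqrt q},
\]
which tends to zero with $q$. Every polynomial $g=\sum_kc_ku_k$, whatever its degree, therefore satisfies
\begin{equation}\label{near}
\Bigl|\av{g^2}-\sum_kc_k^2\Bigr|\le\sum_{j\ne k}\frac{c_j^2+c_k^2}{2}\av{u_ju_k}\le\theta\sum_kc_k^2 .
\end{equation}
With $\sum_kc_k^2$ in place of $\av{g^2}$, the maximum in \eqref{max} would be $\sum_{k\le N}\av{s\,u_k}^2$, by the Cauchy--Schwarz inequality. So, as soon as $\theta<1$,
\begin{equation}\label{sandwich}
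\frac{D_N}{1+\theta}\le f_N\le\frac{D_N}{1-\theta},\qquad D_N=\sum_{k=0}^N\av{s\,u_k}^2 .
\end{equation}
Since $\theta$ does not depend on $N$, this holds for $N=\infty$ as well. By \eqref{gram},
\[
D_\infty^\mu=\sum_{k\ge1}k^2q^{k^2}=q+4q^4+\cdots,\qquad
D_\infty^\sigma=\sum_{k\ge2}k^2(k-1)^2q^{k^2}=4q^4+36q^9+\cdots,
\]
and both power series converge for $q<1$. Thus $f^\mu_\infty\sim q$ and $f^\sigma_\infty\sim4q^4$ as $q\to0$. In this limit $q\sim\sigma_\delta^{-2}$, and $F^\mu\sim F^\sigma\sim1/v$ by \eqref{F}. Dividing gives \eqref{decay}.
\end{proof}

The proof also explains the exponents. The $k$th moment enters with the weight $q^{k^2}$, so the lowest moment that responds to the parameter dominates. This is the first moment in the case $\mu$ and the second in the case $\sigma$, which gives the powers $1^2$ and $2^2$ of the inverse variance.

\subsection{Comparison to earlier derivations}

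C11 starts from the unknown polynomials $P_n$, which are essentially those of \citet{Wigert23}, and proves an identity expressing $\av{P_n(tx)}$ as a $q$-shifted factorial. The proof locates the zeros in $t$. It then finds the constant of proportionality by evaluating a double sum, transforming the resulting $q$-product and fixing a sign. The coefficients follow by differentiation, and the decay laws are read off from the leading terms of their series.

Section \ref{large} reaches the decay laws with none of these steps. It uses only \eqref{near}, which is the familiar row-sum estimate of \citet{Gershgorin31} written for a quadratic form.

Section \ref{exact} is closer to C11. The product $\omega$ is the $q$-shifted factorial of that paper up to a constant, and the use of its zeros and of its derivatives at $t=1$ comes from there. The saving comes from defining the polynomial by the product. No identity or unknown constant remains to be established, and the squared norm is just one more value of $\omega$. In matrix terms this is the classical triangular reduction of the Vandermonde matrix $(q^{-jk})$, whose explicit factors are given by \citet{OP00} and \citet{Kuznetsov15}. We do not need those factors.

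The translation-invariant form \eqref{toeplitz} of the moment matrix, in any dimension, was observed by \citet{CS15}. They invert it by Fourier transformation, for which they add the negative powers to the hierarchy. This changes the problem: in the case $\sigma$, the power $k=-1$ alone has $\av{s\,u_{-1}}^2=4q$, far more than the total $4q^4$ found above. The estimate \eqref{near} involves no inversion, and so applies directly to the ordinary moments.

\section{Several variables}

\subsection{The same estimate for correlated cells}

Let $\rho=(\rho_1,\dots,\rho_d)$ be such that $\ln\rho$ is Gaussian, with mean vector $\bar y$ and positive definite covariance matrix $\Xi$, both smooth in $\alpha$. Its information is that of a Gaussian vector \citep{TTH97},
\begin{equation}\label{Fmulti}
F=|h|^2+\tfrac12\Tr M^2,\qquad h=\Xi^{-1/2}\partial_\alpha\bar y,\qquad M=\Xi^{-1/2}(\partial_\alpha\Xi)\,\Xi^{-1/2}.
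\end{equation}
The information $f_N$ in the correlations of order at most $N$ is again the maximum in \eqref{max}, now over polynomials in $\rho$ of total degree at most $N$.

For a vector $\vj$ of non-negative integers, write $\rho^\vj=\rho_1^{j_1}\cdots\rho_d^{j_d}$ and $|\vj|=j_1+\dots+j_d$. The moments are $m_\vj=\av{\rho^\vj}=\exp(\vj\cdot\bar y+\frac12\vj^T\Xi\vj)$. The normalised powers $u_\vj=\rho^\vj/\sqrt{m_{2\vj}}$ therefore satisfy
\[
\av{u_\vi u_\vj}=e^{-(\vi-\vj)^T\Xi(\vi-\vj)/2},\qquad
\av{s\,u_\vj}=e^{-\vj^T\Xi\vj/2}\,\partial_\alpha\ln m_\vj .
\]
The proof of \eqref{sandwich} used only positivity, symmetry and the row sums of the matrix of inner products. So \eqref{sandwich} holds here too, for all $N\le\infty$ and whenever $\theta<1$, with
\begin{equation}\label{multi}
\theta=\sum_{\vl\in\mathbb Z^d\setminus\{0\}}e^{-\vl^T\Xi\vl/2},\qquad
D_N=\sum_{|\vj|\le N}(\partial_\alpha\ln m_\vj)^2\,e^{-\vj^T\Xi\vj}.
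\end{equation}
If $\lambda$ is the smallest eigenvalue of $\Xi$, then $1+\theta\le\bigl(\sum_{l\in\mathbb Z}e^{-\lambda l^2/2}\bigr)^d$. Hence $\theta\to0$ as $\lambda\to\infty$ at fixed $d$.

\subsection{Information on the correlation of two cells}

\begin{theorem}\label{pair}
Consider two jointly lognormal cells with the same mean $\mu$, the same fluctuation variance $\sigma_\delta^2$, and correlation $\xi=\av{\rho_1\rho_2}/\mu^2-1$. Suppose that the parameter enters only $\xi$, with $\partial_\alpha\xi\ne0$. If $\sigma_\delta\to\infty$ at fixed $\xi>-1$, then for every $N$ with $2\le N\le\infty$,
\begin{equation}\label{pairlaw}
\frac{f_N}{F}\sim\frac{\ln^2(1+\sigma_\delta^2)}{\sigma_\delta^4\,(1+\xi)^2}.
\end{equation}
\end{theorem}

\begin{proof}
The matrix $\Xi$ has diagonal entries $v$ and off-diagonal entries $c=\ln(1+\xi)$. Its eigenvalues $v\pm c$ tend to infinity, so $\theta\to0$. The ratio $f_N/F$ does not depend on the parametrisation, so we take $\alpha=c$. Then $\partial_\alpha\ln m_\vj=j_1j_2$, and \eqref{Fmulti} and \eqref{multi} give
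\[
F=\frac1{2(v+c)^2}+\frac1{2(v-c)^2}\sim\frac1{v^2},\qquad
D_N=\sum_{j_1+j_2\le N}j_1^2j_2^2\,e^{-2cj_1j_2}\,q^{j_1^2+j_2^2}.
\]
This power series converges for $q<e^{-|c|}$, since $2j_1j_2\le j_1^2+j_2^2$. Its lowest term comes from $\vj=(1,1)$ and equals $q^2/(1+\xi)^2$. The result follows from \eqref{sandwich}.
\end{proof}

The case $N=2$ is the two-point law of C11, obtained there from the leading terms of two determinants, of sizes six and five. The case $N=\infty$ shows that all the higher correlations of the pair together add nothing at leading order.

\subsection{Arbitrary parameters}

The same estimate gives a bound that does not depend on how the parameter enters. For any finite number of cells such that $\theta<1$, and any parameter with $F>0$, we show in the appendix that
\begin{equation}\label{any}
\frac{f_\infty}{F}\le\frac{\theta}{1-\theta}.
\end{equation}
At fixed $d$, the efficiency of the entire hierarchy thus tends to zero as $\lambda\to\infty$, uniformly over all parameters. This is a quantitative counterpart of the decay found by \citet{CS15}. It is weaker than \eqref{decay} and \eqref{pairlaw} in the cases that these cover.

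\section{Summary and conclusion}

We have proved the exact information coefficients of a lognormal variable, and the behaviour of the efficiency of its moments at small and at large variance, from the elementary relations \eqref{F} and \eqref{gram}. The loss of information has a simple cause. At large variance the normalised powers are almost orthogonal, so no combination of them can cancel much noise. Their overlaps with the score are exponentially small in $v$, while the total information decreases only as a power of $v$.

Because this argument does not rely on an exact solution, it also covers correlated cells at all orders. It does require $\theta<1$, a condition that becomes more restrictive as the number of cells grows, and we make no claim about the limit of a continuous field.

\appendix
\section{Derivation of the bound (\ref{any})}

Fix $\vj\ne0$, and put $z=\Xi^{1/2}\vj$ and $r=z^Tz=\vj^T\Xi\vj$. In the notation of \eqref{Fmulti},
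\[
\partial_\alpha\ln m_\vj=h\cdot z+\tfrac12z^TMz .
\]
This is the Euclidean inner product of the pairs $(h,M/\sqrt2)$ and $(z,zz^T/\sqrt2)$, whose squared norms are $F$ and $r+r^2/2$. Hence
\[
(\partial_\alpha\ln m_\vj)^2\le F\left(r+\frac{r^2}2\right)\le2Fe^{r/2}.
\]
For the last step, the first four terms of the exponential series give $2e^{r/2}-r-r^2/2\ge2-r^2/4+r^3/24$. On $r\ge0$ this cubic has its minimum at $r=4$, where it equals $2/3$.

The term $\vj=0$ contributes nothing to $D_\infty$. Every other $\vj$ with non-negative entries occurs twice in the sum defining $\theta$, as $\vj$ and as $-\vj$. Therefore
\[
D_\infty\le2F\sum_{\vj\ne0}e^{-\vj^T\Xi\vj/2}\le F\theta ,
\]
and \eqref{any} follows from \eqref{sandwich}.

\end{document}
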